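# A Rerouting Proof of the Constrained Path Condition for Identifiability of Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider well-posed networks of proper transfer functions in which the graph is known, all nodes are excited, and only some nodes are measured. Van Waarde, Tesi and Camlibel proved that the transfer functions leaving a node are identifiable, for all admissible network matrices, if its out-neighbours are all joined to measured nodes by a *constrained* set of vertex-disjoint paths (paths of length zero included). We give a short, self-contained proof of this theorem that uses no determinant identities. If identifiability fails, the network carries a nonzero signal that vanishes at the measured nodes. The nodes where this signal is nonzero then provide a second set of paths with the same starting and end nodes.

## 1. Introduction

Many interconnected systems can be modelled as directed graphs with a signal at each node and a transfer function on each edge [Van den Hof et al., 2013]. When only some of the signals are measured, different transfer functions may produce the same data. One would like to rule this out by looking at the graph alone.

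Hendrickx et al. [2019] showed that *generic* identifiability is governed by the existence of vertex-disjoint paths. Van Waarde et al. [2018] asked for identifiability for *all* admissible network matrices. Their main result, Theorem 13 of that paper, says that it suffices for the paths to be *constrained*, that is, determined by their sets of starting and end nodes.

Their proof computes a determinant. It reduces the problem to a minor of the transfer matrix and passes to a complementary minor by Jacobi's identity. This minor is expanded over the spanning cycle families of an auxiliary graph [Chen, 1971], and the families are related to paths by an argument of van der Woude [1991]. A second use of the expansion factors the minor. Such a factorization also follows from the formula for minors of path matrices in [Talaska, 2012, Theorem 2.5], and it appears for symmetric matrices in [Ferrero et al., 2019, Lemma 3.3]. Each of these routes rests on a signed combinatorial expansion of a minor. A different approach is taken by van Waarde et al. [2020], who obtain a necessary and sufficient condition by iterating graph operations that are justified with Schur complements.

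The proof given here needs no expansion, Schur complement or iterated reduction of the graph. We take a signal that the measurements cannot see, cut each path after the last node where the signal is nonzero, and reconnect the pieces in a different way. The only linear algebra involved is that a square invertible system has no nonzero null vector, and that a vanishing sum cannot have exactly one nonzero term.

The ingredients have precedents. Lemma 4 below is the easy half of the rank criterion in [van Waarde et al., 2018, Lemma 5] and [Hendrickx et al., 2019]. The observation on vanishing sums underlies zero forcing [AIM, 2008] and Lemma 4 of [van Waarde et al., 2020]. Exchanging edges along a cycle is the standard argument for constrained matchings [Hershkowitz and Schneider, 1993; Golumbic et al., 2001]. The closest earlier use of this exchange is [Ferrero et al., 2019, Lemma 2.8], where paths in an undirected graph are rerouted to find one step of a forcing process. Our contribution is to perform the exchange on the support of the unseen signal, so that a single exchange proves the whole theorem.

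Section 2 fixes notation and Section 3 recalls the problem. The proof is in Section 4, and Section 5 concludes.

## 2. Preliminaries

All vectors and matrices have entries in the field $\mathbb R(z)$ of rational functions, so "nonzero" means nonzero as a rational function. We write $A_{\bullet i}$ for column $i$ of a matrix $A$, and $e_i$ for the $i$-th unit vector. For an index set $\mathcal U$, the corresponding subvector of $x$ is $x_{\mathcal U}$ and the corresponding principal submatrix of $A$ is $A_{\mathcal U,\mathcal U}$.

### 2.1 Graph theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a directed graph on $\mathcal V=\{1,\dots,n\}$ without self-loops. If $(k,l)\in\mathcal E$, then $k$ is an *in-neighbour* of $l$ and $l$ is an *out-neighbour* of $k$. The out-neighbours of $i$ form the set $\mathcal N_i$.

A *path* is a sequence of distinct nodes, each joined by an edge to the next. The first is its *starting node* and the last is its *end node*. A single node is a path of length zero. Paths are *vertex-disjoint* if no two of them share a node. A *tree* is a subgraph built from one node, its *root*, by repeatedly adding an edge from a node already present to a new node. A tree thus contains a path from its root to each of its nodes.

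## 3. Problem statement and motivation

Let $\mathcal C\subseteq\mathcal V$ be the set of measured nodes, and let $C$ consist of the rows of the identity matrix indexed by $\mathcal C$. The network model is

$$
w(t)=G(q)w(t)+r(t)+v(t),\qquad y(t)=Cw(t),
$$

with node signals $w$, known excitations $r$, disturbances $v$ and shift operator $q$. As in [van Waarde et al., 2018], the network matrix $G$ is *admissible* if it has the following properties.

- **P1.** Its entries are proper rational functions.
- **P2.** $G_{lk}\neq0$ exactly when $(k,l)\in\mathcal E$.
- **P3.** All principal minors of $\lim_{z\to\infty}(I-G(z))$ are nonzero.

A rational function with a nonzero limit is nonzero. Hence P1 and P3 give

$$
I-G_{\mathcal U,\mathcal U}\ \text{ is invertible for every nonempty }\mathcal U\subseteq\mathcal V. \tag{1}
$$

We use P1 and P3 only through (1). The question is how much of $G$ is determined by $C(I-G)^{-1}$, the transfer matrix from $r$ to $y$.

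**Example 1** (from [van Waarde et al., 2018]). Take the edges $(1,2)$, $(1,3)$, $(2,4)$, $(2,5)$, $(3,4)$, $(3,5)$, and let $\mathcal C=\{4,5\}$. The paths $2\to4$ and $3\to5$ are vertex-disjoint. Yet if $G_{42}=G_{43}=G_{52}=G_{53}$, then $C(I-G)^{-1}$ depends on $G_{21}$ and $G_{31}$ only through their sum. So the mere existence of vertex-disjoint paths is not enough. ∎

**Definition 2.** The pair $(i,\mathcal N_i)$ is *identifiable from* $\mathcal C$ if any two admissible matrices $G$ and $\bar G$ with

$$
C(I-G)^{-1}=C(I-\bar G)^{-1} \tag{2}
$$

satisfy $G_{\bullet i}=\bar G_{\bullet i}$.

**Definition 3.** The graph $\mathcal G$ is *identifiable from* $\mathcal C$ if any two admissible matrices satisfying (2) are equal.

## 4. Main results

Section 4.1 turns a failure of identifiability into an unseen signal. Section 4.2 turns that signal into a second set of paths.

### 4.1 A signal condition for identifiability

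**Lemma 4.** *If $(i,\mathcal N_i)$ is not identifiable from $\mathcal C$, then there are an admissible $G$ and a vector $x\neq0$ such that*

$$
x_k=0\quad\text{for all }k\in\mathcal C, \tag{3}
$$

$$
x_k=\sum_{l}G_{kl}\,x_l\quad\text{for all }k\notin\mathcal N_i. \tag{4}
$$

*Proof.* Take admissible $G$ and $\bar G$ that satisfy (2) and have $d:=(G-\bar G)e_i\neq0$. Put $x:=(I-G)^{-1}d\neq 0$. By P2, the vector $(I-G)x=d$ vanishes outside $\mathcal N_i$, which is (4). Writing $d=(I-\bar G)e_i-(I-G)e_i$ and using (2), we get $Cx=Ce_i-Ce_i=0$, which is (3). □

### 4.2 Graph-theoretic conditions for identifiability

The idea of the proof is already visible on five nodes.

**Example 5.** In Example 1, the vector $x=(0,1,-1,0,0)^\top$ satisfies (3) and (4) for $i=1$. Along the path $2\to4$ the signal drops to zero, so something must cancel it at node 4. The cancelling term arrives over the edge $(3,4)$. Likewise, the signal on $3\to5$ is cancelled over $(2,5)$. The two cancelling edges form a second set of vertex-disjoint paths from $\{2,3\}$ to $\{4,5\}$. ∎

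**Definition 6.** A set of vertex-disjoint paths is *constrained* if no other set of vertex-disjoint paths has the same set of starting nodes and the same set of end nodes. It runs *from* $\mathcal N_i$ *to* $\mathcal C$ if its starting nodes lie in $\mathcal N_i$ and its end nodes lie in $\mathcal C$.

**Remark 7.** For disjoint $\mathcal N_i$ and $\mathcal C$, this is the definition of van Waarde et al. [2018]. When the two sets overlap, those authors take a constrained set of paths from $\mathcal N_i\setminus\mathcal C$ to $\mathcal C\setminus\mathcal N_i$, and count each node of $\mathcal N_i\cap\mathcal C$ as a further path of length zero. The combined set satisfies Definition 6, because a node that is both a starting node and an end node must be a path by itself in any competing set.

It is understood here that the combined set is vertex-disjoint, so that the longer paths avoid $\mathcal N_i\cap\mathcal C$. The original paper leaves this implicit, but its proof uses it, and the theorem is false without it. For instance, take the edges $(1,2),(1,3),(2,3),(3,4)$ with $i=1$ and $\mathcal C=\{3,4\}$. There is a unique path from 2 to 4, but $C(I-G)^{-1}$ depends on $G_{21}$ and $G_{31}$ only through $G_{31}+G_{32}G_{21}$.

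**Theorem 8** (van Waarde et al., 2018). *Let $i\in\mathcal V$ and $\mathcal C\subseteq\mathcal V$. If $\mathcal G$ contains a constrained set of $|\mathcal N_i|$ vertex-disjoint paths from $\mathcal N_i$ to $\mathcal C$, then $(i,\mathcal N_i)$ is identifiable from $\mathcal C$.*

*Proof.* Let $\mathcal P_1,\dots,\mathcal P_m$ be the paths. Since $m=|\mathcal N_i|$, their starting nodes are exactly the nodes of $\mathcal N_i$. Suppose that $(i,\mathcal N_i)$ is not identifiable, and take $G$ and $x$ from Lemma 4. Call a node $k$ *live* if $x_k\neq0$.

*Cut.* Let $J$ be the set of indices $j$ for which $\mathcal P_j$ contains a live node. For $j\in J$, let $a_j$ be the last live node of $\mathcal P_j$. By (3) it is not the end node, so it has a successor $b_j$ on $\mathcal P_j$. Removing the edge $(a_j,b_j)$ splits $\mathcal P_j$ into a *front* and a *tail*. The tail has no live nodes.

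*Grow.* Regard the front of $\mathcal P_j$ as a tree $\mathcal T_j$ rooted at its starting node. As long as some edge leads from a tree to a live node that is in no tree, add that edge and node to the tree. The trees stay disjoint from one another. Since only live nodes are added, they also stay disjoint from the tails and from the paths $\mathcal P_j$ with $j\notin J$.

Let $\mathcal U$ be the set of live nodes left outside the trees at the end. None of them lies on a path, so none lies in $\mathcal N_i$. Every live in-neighbour of a node of $\mathcal U$ is again in $\mathcal U$, as otherwise a tree could still grow. Thus (4) gives $x_{\mathcal U}=G_{\mathcal U,\mathcal U}\,x_{\mathcal U}$, and (1) forces $\mathcal U=\emptyset$. So every live node lies in a tree. In particular $J\neq\emptyset$, because $x\ne0$.

*Reconnect.* For $j\in J$, the node $b_j$ is neither live nor a starting node, so (4) reads

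$$
0=\sum_l G_{b_jl}\,x_l .
$$

The term with $l=a_j$ is nonzero by P2, so another term is nonzero too. That is, $b_j$ has a live in-neighbour $c_j\neq a_j$. Let $\mathcal T_{f(j)}$ be the tree containing $c_j$. The map $f$ sends the finite nonempty set $J$ into itself, so it has a cycle $K\subseteq J$, possibly of length one. For each $j\in K$, replace $\mathcal P_j$ by the path

$$
\underbrace{\text{root of }\mathcal T_{f(j)}\to\cdots\to c_j}_{\text{inside }\mathcal T_{f(j)}}\ \to\ \underbrace{b_j\to\cdots\to\text{end node of }\mathcal P_j}_{\text{tail of }\mathcal P_j},
$$

and keep the other paths. Since $f$ permutes $K$, each tree and each tail is still used by exactly one path. The resulting paths are therefore vertex-disjoint and have the same sets of starting and end nodes as before. They differ from the original paths, because for $j\in K$ the node $b_j$ is now entered from $c_j$ instead of $a_j$. Hence the original set is not constrained, a contradiction. □

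**Remark 9.** The proof never multiplies two edge weights, and it carries over to vector-valued node signals. Suppose that $G$ consists of rational blocks $G_{lk}$, not necessarily square, and that measuring a node reveals all its components. Define admissibility by requiring that (1) hold for all nonempty sets of nodes, and that $G_{lk}$ have full column rank over $\mathbb R(z)$ if $(k,l)\in\mathcal E$ and be zero otherwise. In Lemma 4, let $d$ be a nonzero column of the block column $G_{\bullet i}-\bar G_{\bullet i}$. Full column rank gives $G_{b_ja_j}x_{a_j}\neq0$, and the rest of the proof of Theorem 8 is unchanged.

Applying Theorem 8 to each column of $G$ gives the corresponding result for the whole network.

**Theorem 10** (van Waarde et al., 2018). *If, for every $i\in\mathcal V$, the graph $\mathcal G$ contains a constrained set of $|\mathcal N_i|$ vertex-disjoint paths from $\mathcal N_i$ to $\mathcal C$, then $\mathcal G$ is identifiable from $\mathcal C$.*

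## 5. Conclusions

We have reproved that constrained vertex-disjoint paths guarantee identifiability for all admissible network matrices, with no restriction on cycles in the graph or on direct feedthrough beyond P3. Each hypothesis has one role in the argument. Well-posedness ties every live node to one of the paths. Nonzero edge weights force a cancellation wherever the signal disappears along a path. Uniqueness of the paths forbids the rerouting that these cancellations provide. The condition is only sufficient; an exact characterization is given in [van Waarde et al., 2020].
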